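# The Non-Hermitian Lloyd Formula as a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cauchy disorder of width $\gamma$ was predicted to move the complex spectrum of a translation invariant Hamiltonian rigidly towards the real axis by $\gamma$. For finite range scalar hopping on the periodic $d$-dimensional lattice, we prove that this prediction is a lower bound for the mean square imaginary part of the eigenvalues in infinite volume. Whenever the prediction leaves some complex spectrum, the bound is strict unless the system consists of decoupled nearest neighbor Hatano–Nelson chains. For nearest neighbor one way hopping, the predicted critical disorder is $d$. We prove that the true value is larger for every $d\ge2$ and is asymptotic to $(2e/\pi)\,d\log d$.

## 1 Introduction

The vortex pinning model of Hatano and Nelson [1] belongs to the family of Hamiltonians $H=H_0+W$ given by

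$$(H\psi)_x=\sum_{k\in\mathbb Z^d}a_k\psi_{x+k}+w_x\psi_x,\qquad x\in(\mathbb Z/L\mathbb Z)^d. \tag{1}$$

The $a_k$ are complex numbers, only finitely many of them nonzero. The $w_x$ are independent with density $\gamma/\pi(w^2+\gamma^2)$. We write $N=L^d$ and denote averages by $\langle\cdot\rangle$.

The eigenvalues of $H_0$ are $E(\theta)=\sum_k a_ke^{ik\cdot\theta}$, with $\theta$ on the grid of mesh $2\pi/L$. Let $d\theta$ be the uniform probability measure on the torus, and put $y_{\max}=\max|\operatorname{Im}E|$.

For Hermitian $H_0$, Lloyd [2] showed that averaging the Green's function just shifts its argument by $\pm i\gamma$. Zee [3] proposed that for any $H_0$ with conjugation symmetric spectrum, in any dimension and for any range of hopping,

$$\Big\langle\frac1N\operatorname{tr}\frac1{z-H}\Big\rangle\longrightarrow\int\frac{d\theta}{z\pm i\gamma-E(\theta)},\qquad \pm\operatorname{Im}z>0 . \tag{2}$$

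He asked whether the argument extends to a wider class. We call (2) the *shift formula*, and read it in the sense of distributions as $L\to\infty$. It says that the complex spectrum moves rigidly towards the real axis, and disappears at $\gamma=y_{\max}$.

Call $H_0$ a *chain* if

$$E(\theta)=a_0+be^{ik\cdot\theta}+ce^{-ik\cdot\theta},\qquad k\neq0,\quad a_0\in\mathbb R,\quad bc\ge0 .$$

For a single Hatano–Nelson ring, (2) was found by Feinberg and Zee [4], Brézin and Zee [5], and Goldsheid and Khoruzhenko [6], whose treatment is rigorous.

Mudry, Brouwer, Halperin, Gurarie and Zee [7] later observed that the derivation of (2) is valid only for $|\operatorname{Im}z|>y_{\max}$, and that (2) fails in finite volume. They argued on physical grounds that it also fails in infinite volume for $d>1$, since it would equate the localization length with the mean free path. The same issue had arisen for the Hermitian model [8]. They attributed the success in one dimension to the spectrum being a curve.

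Here we determine exactly when (2) holds, throughout the range $\gamma<y_{\max}$ in which it predicts complex spectrum. Let $\rho_L$ be the averaged eigenvalue distribution of $H$. We compare

$$M_L=\int(\operatorname{Im}z)^2\,d\rho_L\qquad\text{with its predicted limit}\qquad M_*=\int\big(|\operatorname{Im}E(\theta)|-\gamma\big)_+^2\,d\theta .$$

**Theorem 1.** *Let $d\ge1$ and $\gamma>0$.*

*(a) Always $\liminf M_L\ge M_*$. For a chain, (2) holds and $M_L\to M_*$.*

*(b) If $\gamma<y_{\max}$ and $H_0$ is not a chain, then $\liminf M_L>M_*$. In particular, (2) fails along every sequence of sizes.*

*(c) Suppose that the restriction of $H_0$ to some finite subset of $\mathbb Z^d$, plus some real potential, has a non-real eigenvalue. Then $\liminf M_L>M_*$ for every $\gamma$.*

Thus a spectrum lying on a curve is not enough. Part (c) applies, for instance, to the real hopping $E=e^{i\theta}+e^{-2i\theta}$, in which three consecutive sites form a directed triangle. For this model no amount of disorder removes the complex spectrum.

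Two examples are worked out in [3]. The first is a ladder, for which we disprove (2) in Section 6. The second is the one way limit, in which all eigenvalues are predicted to be real for $\gamma\ge d$.

**Theorem 2.** *Let $E(\theta)=e^{i\theta_1}+\dots+e^{i\theta_d}$ with $d\ge2$. There is a finite $\gamma_c(d)$ such that $\liminf M_L>0$ for $\gamma<\gamma_c$ and $M_L\to0$ for $\gamma>\gamma_c$. Moreover*

$$\gamma_c(d)>d,\qquad \gamma_c(2)>2.31,\qquad \lim_{d\to\infty}\frac{\gamma_c(d)}{d\log d}=\frac{2e}{\pi}.$$

Section 2 expresses the error in (2) as a Mahler measure. Section 3 shows that a suitable zero of one finite determinant forces an error proportional to the volume. Sections 4–6 show that such a zero exists except for chains. Theorem 2 is proved in Section 7.

## 2 A Lower Bound

We work with the logarithmic potential

$$U_L(z)=\frac1N\big\langle\log|\det(z-H)|\big\rangle ,$$

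whose derivative $2\partial_zU_L$ is the left side of (2). Let $U_{0,L}$ be the potential of $H_0$. It converges in $L^1_{\rm loc}$ to $U_0(\lambda)=\int\log|\lambda-E|\,d\theta$.

The numerical range confines $\rho_L$ to the strip $|\operatorname{Im}z|\le y_{\max}$. Weyl's inequality between eigenvalues and singular values gives

$$\int\log^+|z|\,d\rho_L\le\Big\langle\log^+\Big(|w|+\sum_k|a_k|\Big)\Big\rangle .$$

So the $\rho_L$ are tight, and $U_L$ is subharmonic with $U_L\le\log(1+|z|)+C$. Applying $\partial_{\bar z}$ to (2), we see that (2) implies $M_L\to M_*$.

Replacing $a_k$ by $\bar a_k$ conjugates the spectrum, so it is enough to discuss the upper half plane. Throughout, $\lambda=z+i\gamma$.

Substitute $w_x=-i\gamma(1+\xi_x)/(1-\xi_x)$. The $\xi_x$ are independent and uniform on the unit circle, and $|\xi|<1$ corresponds to $\operatorname{Im}w<0$. With $\Xi=\operatorname{diag}(\xi_x)$ and $\lambda$ not an eigenvalue of $H_0$,

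$$(z-H)(1-\Xi)=(\lambda-H_0)(1-S^L\Xi),\qquad S^L=1-\frac{2i\gamma}{\lambda-H_0}.$$

Let $m(P)$ be the Mahler measure of a polynomial $P$, that is, the mean of $\log|P|$ over the unit torus. Since $m(1-\xi)=0$,

$$D_L(z):=U_L(z)-U_{0,L}(\lambda)=\frac1N\,m(P_L),\qquad P_L(\xi)=\det(1-S^L\Xi). \tag{3}$$

The polynomial $P_L$ is *multiaffine*: it has degree at most one in each variable. We use two standard facts about such polynomials [9]. First, the mean of $\log|P|$ can only decrease when some radii of the torus are reduced. Second, for every complex point $\zeta$,

$$m(P)\ge\log|P(\zeta)|-\sum_x\log(1+|\zeta_x|). \tag{4}$$

Both follow, one variable at a time, from $m(\alpha+\beta\xi)=\log\max(|\alpha|,|\beta|)$.

As $P_L(0)=1$, we have $D_L\ge0$. For $\operatorname{Im}z>y_{\max}$ we have $\|S^L\|<1$, and hence $D_L=0$.

Fix $Y>y_{\max}$. For $\operatorname{Im}\zeta<Y$,

$$\int_{\mathbb R}\log\frac{|x+iy-\zeta|}{|x+iY-\zeta|}\,dx=\pi(y-Y)+2\pi(\operatorname{Im}\zeta-y)_+ ,$$

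and the integrand has constant sign. Average this over the eigenvalues of $H$, subtract its average over those of $H_0-i\gamma$, and integrate over $0<y<Y$. The result is

$$\int(\operatorname{Im}z)_+^2\,d\rho_L-\frac1N\sum_\theta(\operatorname{Im}E(\theta)-\gamma)_+^2=\frac1\pi\int_{\operatorname{Im}z>0}D_L\,d^2z . \tag{5}$$

Adding the lower half plane proves $\liminf M_L\ge M_*$.

We also obtain a sufficient condition for (2). Suppose that in both half planes

$$\limsup U_L(z)\le U_0(z\pm i\gamma),\qquad\pm\operatorname{Im}z>0. \tag{6}$$

Since $D_L\ge0$ and the $U_L$ are locally uniformly bounded above, $U_L$ then converges to the right side in $L^1_{\rm loc}$, and (2) follows.

Let us check (6) for a chain. The torus splits into rings of length $\ell\to\infty$. On each ring,

$$\det(z-H)=\Delta+2(bc)^{\ell/2}-b^\ell-c^\ell,$$

where $\Delta$ is the determinant for the Hermitian ring with hopping $\sqrt{bc}$. That ring has $y_{\max}=0$. Hence $\ell^{-1}\langle\log|\Delta|\rangle\to\log|\mu|$, where $\mu$ is the larger root of $\mu^2-(\lambda-a_0)\mu+bc$.

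Changing one $w_x$ by $\delta$ changes $\log|\Delta|$ by at most $\log(1+|\delta|/\operatorname{Im}z)$. By the Efron–Stein inequality, $\log|\Delta|$ has variance $O(\ell)$. Therefore $\limsup U_L\le\log\max(|\mu|,|b|,|c|)$, which is $U_0(\lambda)$ by Jensen's formula. This proves Theorem 1(a).

## 3 Dilute Clusters

In Sections 3–6 we assume that

$$M_L\to M_*\quad\text{along some sequence of sizes.} \tag{7}$$

This assumption is unchanged by $a_k\to\bar a_k$. By (5), it makes $D_L$ tend to zero in $L^1$ of the upper half plane.

For almost every $\lambda$ the function $1/(\lambda-E)$ is integrable. We then define the bare Green's function and its restriction to a finite set $A\subset\mathbb Z^d$:

$$G(x)=\int\frac{e^{ix\cdot\theta}\,d\theta}{\lambda-E(\theta)},\qquad G_A=\big(G(x-y)\big)_{x,y\in A},\qquad S_A=1-2i\gamma G_A .$$

Call $\lambda$ *stable* if, for every finite $A$, the polynomial $P_A=\det(1-S_A\Xi)$ has no zero in the open unit polydisc. In the variables $v_x=w_x+i\gamma$, with $V=\operatorname{diag}(v_x)$, this reads

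$$\det(1-G_AV)\neq0\quad\text{whenever all }\operatorname{Im}v_x<\gamma. \tag{8}$$

**Proposition 3.** *Under (7), almost every $\lambda$ with $\operatorname{Im}\lambda>\gamma$ is stable. So is every $\lambda$ outside the range of $E$ with $\operatorname{Im}\lambda\ge\gamma$.*

We will place many copies of an unstable cluster far apart. Their coupling need not be small in operator norm, but it is small in trace norm per copy. That gives only an upper bound on its contribution, and subharmonicity will supply the lower bound.

*Proof.* The second claim follows from the first by Hurwitz's theorem, since $P_A(0)=1$.

The functions $N^{-1}\sum_\theta|\lambda-E(\theta)|^{-1}$ converge to $\int|\lambda-E|^{-1}d\theta$ in $L^1_{\rm loc}$. Pass to a subsequence along which this convergence, and $D_L\to0$, hold almost everywhere. Fix a $\lambda$ at which both hold and the integral is finite. Suppose that it is not stable.

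*One cluster.* Take a minimal $A$ for which $P_A$ has a zero in the polydisc. Single out a site $o\in A$, with variable $\eta$, and call the remaining variables $\xi'$. By minimality $P_{A\setminus o}$ has no zero in the polydisc, so

$$P_A=P_{A\setminus o}(\xi')\,\big(1-\eta\varphi(\xi')\big) \tag{9}$$

with $\varphi$ holomorphic there. Somewhere $|\varphi|>1$. By the maximum principle this happens at a point $\xi'_*$ of a torus $\mathcal T$ whose radii all equal some $r\in(0,1)$.

Replace $\eta$ by $\tau=\eta/(1-\eta\varphi)$. Then

$$\frac{|1-\eta\varphi|}{1+|\eta|}=\frac1{|1+\tau\varphi|+|\tau|}. \tag{10}$$

Let $T=\Xi(1-S_A\Xi)^{-1}$ be the scattering matrix of the cluster, and let $T'$ be its value at $\eta=0$. The rank one resolvent formula gives

$$T(\xi',\tau)=T'+\tau\,(1+T'S_A)\,|o\rangle\langle o|\,(1+S_AT').$$

Thus $T$ is holomorphic for $\xi'$ in the polydisc and all $\tau\in\mathbb C$. It vanishes at the origin, and $\|T\|\le C$ for $|\xi'_x|\le r$, $|\tau|\le1$.

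Choose $\tau_*$ close to, but different from, $-1/\varphi(\xi_*')$. By continuity there are $c,\delta>0$ and a neighborhood $O$ of $\xi_*'$ in $\mathcal T$, of probability $|O|>0$, such that

$$0<|1+t\tau_*\varphi(t\xi')|\le e^{-c}-|\tau_*|\qquad(\xi'\in O,\ |t|=1,\ |\arg t|\le\delta). \tag{11}$$

*Many clusters.* Place $n=\lfloor L/R\rfloor^d$ translates of $A$ on a grid of large spacing $R$. Let $X$ be their union, and put $K=S^L_X-\bigoplus S_A$.

Given $\epsilon>0$, choose a trigonometric polynomial $\sigma$ with $\int|s-\sigma|\,d\theta<\epsilon$, where $s=1-2i\gamma/(\lambda-E)$. The function $|s-\sigma|-2\gamma/|\lambda-E|$ is bounded and almost everywhere continuous. So, by our choice of $\lambda$, the Riemann sums of $|s-\sigma|$ converge to its integral.

The restriction of a convolution operator to a set of $j$ sites has trace norm at most $j$ times the mean modulus of its symbol, as one sees by expanding in plane waves. For $R$ large, $\sigma$ contributes nothing to $K$. Fixing such an $R$, we get for large $L$

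$$\|K\|_1\le3\epsilon n|A|. \tag{12}$$

Draw $\xi_1',\dots,\xi_n'$ independently and uniformly from $\mathcal T$, and put $\tau_j=\tau_*\mathbf 1_O(\xi_j')$. Define

$$F(t)=\det\Big(1-K\bigoplus_jT(t\xi_j',t\tau_j)\Big).$$

This is holomorphic on a neighborhood of $|t|\le1$, with $F(0)=1$, and $\log|F|\le C\|K\|_1$ for $|t|\le 1$. The mean of $\log|F|$ over the unit circle is nonnegative. Its mean over the arc $|\arg t|\le\delta$ is therefore at least $-\pi C\|K\|_1/\delta$.

Fix $t$ on this arc. In $m(P_L)$, set the variables outside $X$ to zero, and shrink the undistinguished variables of each copy to $\mathcal T$. Represent the latter by $t\xi_j'$, which is still uniform. Then apply (4) to the $n$ distinguished variables, at the values $\eta_j$ corresponding to $t\tau_j$.

At that point $P_L$ equals $F(t)$ times the product of the $n$ cluster determinants. The mean of $\log|P_{A\setminus o}|$ over $\mathcal T$ is zero. So (9)–(11) give

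$$m(P_L)\ge nc|O|+\langle\log|F(t)|\rangle .$$

Averaging over the arc and using (12),

$$D_L\ge\frac nN\Big(c|O|-\frac{3\pi C\epsilon|A|}\delta\Big).$$

For small $\epsilon$ the right side has a positive limit. This contradicts $D_L\to0$. ∎

We record two consequences of stability. First, for any $A$ containing $o=0$, the function $\varphi$ in (9) is bounded by $1$. Its linear part is $-4\gamma^2\sum_{x\ne0}G(x)G(-x)\xi_x$. Aligning the phases and applying Cauchy's estimate, we find

$$4\gamma^2\sum_{x\neq0}|G(x)G(-x)|\le1. \tag{13}$$

Second, take the coefficient of a product of distinct variables $v_x$ in (8). As a polynomial in the remaining variables, it either vanishes identically or has no zero in the domain of (8). This follows from Hurwitz's theorem on letting those $v_x$ tend to $-i\infty$. We call this operation *deleting* the sites $x$.

## 4 Far from the Spectrum

Let $H_B$ be the restriction of $H_0$ to a finite set $B\subset\mathbb Z^d$. Let $A$ consist of $B$ and all sites one hop away. For large real $z$, the point $\lambda$ is stable and $G_A$ is invertible.

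The equation $(\lambda-H_0)G=1$ shows that the rows of $G_A^{-1}$ indexed by $B$ are those of $\lambda-H_A$. Deleting $A\setminus B$ in (8) therefore leaves a nonzero multiple of $\det(\lambda-H_B-V)$. Hence

$$f(\Omega)=\det(\Omega-H_B),\qquad\Omega=\operatorname{diag}(\omega_x),$$

has no zero when all $\operatorname{Im}\omega_x>0$. Using $\bar a_k$, the same holds when all $\operatorname{Im}\omega_x<0$.

In particular, $H_B$ plus any real potential has real spectrum. This proves Theorem 1(c). It also shows that $a_0$ and the coefficients of $f$ are real.

An irreducible matrix with these properties is diagonally similar to a Hermitian one. This is a theorem of Al Ahmadieh, building on work with Vinzant [10]. We include a short proof.

Let $J$ be the adjugate of $\Omega-H_B$. For $x\ne y$ and real $\Omega$,

$$J_{xy}J_{yx}=\partial_xf\,\partial_yf-f\,\partial_x\partial_yf\ge0 .$$

The equality is Jacobi's identity. The inequality holds for every real multiaffine polynomial without zeros in the product of upper half planes [11]. Both factors on the left are multiaffine. By irreducibility they are nonzero, since a shortest path contributes a term that nothing cancels.

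A real irreducible factor of $J_{xy}$ changes sign, so it must also divide $J_{yx}$. If an irreducible factor is not proportional to a real one, its conjugate divides the product. It cannot divide the multiaffine $J_{xy}$, so it divides $J_{yx}$. By symmetry in $x,y$, we get $J_{yx}=c_{xy}\overline{J_{xy}}$ for real $\Omega$, with constants $c_{xy}>0$.

The same relation holds for $J/f=(\Omega-H_B)^{-1}$, with $c_{xx}=1$. Differentiating it in $\omega_u$ gives $c_{xy}=c_{xu}c_{uy}$. Expanding it at infinity gives $(H_B)_{yx}=c_{xy}\overline{(H_B)_{xy}}$. These two relations are the asserted similarity.

From now on let $\gamma<y_{\max}$. After conjugating if necessary, $\max\operatorname{Im}E>\gamma$. The set $\mathcal K=\{k\ne0:a_k\ne0\}$ is nonempty, since $a_0$ is real. Stability is inherited by the subgroup that $\mathcal K$ generates. We may therefore assume that $\mathcal K$ generates $\mathbb Z^d$, possibly with a smaller $d$.

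There are then two possibilities:

- **(I)** $\mathcal K$ lies in a closed half space through the origin.
- **(II)** $\mathcal K=-\mathcal K$ and $a_k=e^{h\cdot k}b_k$, with $b_{-k}=\bar b_k$ and $0\neq h\in\mathbb R^d$.

Indeed, if (I) fails, the origin is interior to the convex hull of $\mathcal K$. Every hop then lies on a closed walk. Apply the preceding result to the sites of such a walk. It shows that each ratio $a_k/\bar a_{-k}$ is positive, and that the product of these ratios around any closed walk is $1$. So the ratios equal $e^{2h\cdot k}$ for some $h$. Finally, $h\neq0$ because $y_{\max}>0$.

## 5 Higher Dimensions

We show that $d\ge2$ is impossible. The first step is to show that the range of $E$ has interior points.

Put $u_j=e^{i\theta_j}$, $g=\sum_{\mathcal K}a_ku^k$ and $g^*=\sum_{\mathcal K}\bar a_ku^{-k}$. Suppose that $dE$ has real rank at most one everywhere. Then $dg\wedge dg^*=0$ identically in $u$.

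For a unit vector $\omega$, give $u^k$ the weight $\omega\cdot k$. Let $g_\omega,g_\omega^*$ be the parts of highest weight, and let $p,q$ be those weights. Contracting with $\sum\omega_ju_j\partial/\partial u_j$ and keeping the highest weight gives

$$p\,g_\omega\,dg^*_\omega=q\,g^*_\omega\,dg_\omega .$$

In case (I), connectedness of the sphere provides an $\omega$ with $q=-\min_{\mathcal K}\omega\cdot k=0$. Then $p>0$, so $g_\omega^*$ is constant. This is absurd, since $0\notin\mathcal K$.

In case (II), $p=q>0$, so $g_\omega^*/g_\omega$ is constant. Hence $h\cdot k$ is constant on every facet of the convex hull of $\mathcal K$. For $d\ge2$ this forces $h=0$, which is also excluded.

By analyticity, $dE$ thus has rank two on a dense open set. By Sard's theorem there is a closed square $Q_0\subset\{\operatorname{Im}\lambda>\gamma\}$ with a neighborhood consisting of attained regular values of $E$. We will prove that

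$$\sum_{x\ne0}\int_{Q_0}|G(x)G(-x)|\,d^2\lambda=\infty, \tag{14}$$

which contradicts Proposition 3 and (13).

Near $Q_0$, write $d\theta=d\nu_\lambda\,d^2\lambda$. Here $\nu_\lambda$ is a smooth positive measure on the compact manifold $\{E=\lambda\}$, which has codimension two. Then

$$\bar\partial G(x)=\pi n_x,\qquad n_x(\lambda)=\int e^{ix\cdot\theta}d\nu_\lambda,\qquad |n_{-x}|=|n_x| ,$$

where derivatives are taken in $\lambda$.

Let $\sum^R$ denote summation over $x$ with weight $e^{-|x|^2/R^2}$, for $R\ge1$. The Fourier series of this weight is a periodized Gaussian of width $1/R$ and height of order $R^d$. Integrating it against $\nu_\lambda\otimes\nu_\lambda$ gives, for bounded $\phi$ and locally uniformly in $\lambda$,

$$\sum\nolimits^R|n_x|^2\ge cR^2,\qquad \sum\nolimits^R\Big|\int\phi\, e^{ix\cdot\theta}d\nu_\lambda\Big|^2\le C\|\phi\|_\infty^2R^2. \tag{15}$$

Take a smooth vector field $\mathcal V$ near $E^{-1}(Q_0)$ with $dE(\mathcal V)=1$ or $i$. The corresponding partial derivative of $n_x$ is

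$$\int(\operatorname{div}\mathcal V+ix\cdot\mathcal V)\,e^{ix\cdot\theta}d\nu_\lambda .$$

So (15), applied with $2R$, gives $\sum^R|\nabla n_x|^2\le CR^4$.

Let $\chi$ be a smooth cutoff equal to $1$ near $Q_0$ and supported where these estimates hold. Then

$$G(x)=\frac1\lambda*(\chi n_x)+\int\frac{1-\chi(E)}{\lambda-E}\,e^{ix\cdot\theta}d\theta .$$

By Plancherel's theorem, the second derivatives of the first term have $L^2$ norm at most $C\|\nabla(\chi n_x)\|_2$. By Parseval's identity, those of the second term are square summable in $x$, uniformly on $Q_0$. Hence

$$\sum\nolimits^R\int_{Q_0}|\nabla^2G(x)|^2\le CR^4. \tag{16}$$

We need one elementary inequality. If $f,g$ are smooth on a square of side $r$ and $|\bar\partial f|=|\bar\partial g|$, then on that square

$$r^2\int|\bar\partial f|^2\le C\int|fg|+Cr^4\int\big(|\nabla^2f|^2+|\nabla^2g|^2\big). \tag{17}$$

To prove it, scale to $r=1$ and $\|\bar\partial f\|_2=1$. We may assume that the last integral is below a small absolute constant. The Poincaré and Sobolev inequalities then make $f$ uniformly close to an affine function $f_1$ with $|\bar\partial f_1|\ge1/2$. Such a function has $|f_1|\ge1/40$ outside a strip of area less than $1/4$. The same applies to $g$. So $|fg|$ is bounded below on half of the square, which gives (17).

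Now divide $Q_0$ into squares of side $r$, and put $R=\epsilon/r$. Apply (17) to $G(x)$ and $G(-x)$ on each square, and sum over $|x|>R_0$ with the Gaussian weight. Letting $r\to0$, we obtain from (15) and (16)

$$c\epsilon^2\le C\sum_{|x|>R_0}\int_{Q_0}|G(x)G(-x)|+C\epsilon^4,$$

with constants independent of $R_0$ and $\epsilon$. Fix $\epsilon$ small. The tails of the series in (14) do not tend to zero, so the series diverges.

## 6 One Dimension and the Ladder

It remains to treat $d=1$. The tool is a case of the same-phase property of polynomials without zeros in half planes [12].

**Lemma 4.** *Let $\lambda$ be stable and $\det G_A=0$. Let $Y=A\setminus x'$ and $Y'=A\setminus x$ for two distinct sites $x,x'\in A$, and suppose that $\det G_Y=\det G_{Y'}\neq0$. Then $\det G_{Y\cup y}=\det G_{Y'\cup y}$ for every $y\notin A$.*

*Proof.* Delete $Y\cap Y'$ in the determinant (8) for $A\cup y$. Up to sign this leaves $\alpha-\beta v_x-\beta'v_{x'}+\kappa v_xv_{x'}$, whose coefficients depend on $v_y$:

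$$\beta=\det G_Y-v_y\det G_{Y\cup y},\quad \beta'=\det G_{Y'}-v_y\det G_{Y'\cup y},\quad \kappa=-v_y\det G_{A\cup y}.$$

The coefficient $\kappa$ results from deleting all of $A$, and it vanishes at $v_y=0$. So it vanishes identically.

For small $v_y$, the ratio $\beta/\beta'$ must then be positive. Otherwise $\beta v_x+\beta'v_{x'}$ would take every complex value on the domain of (8). A real-valued holomorphic function is constant, so $\beta=\beta'$. ∎

Write $E$ as a function of $u=e^{i\theta}$. After a reflection, in case (I) it is a polynomial of degree $p$. In case (II) its exponents run from $-p$ to $p$, and it is real on the circle $|u|=e^{-h}<1$. We must show that $p=1$.

Let $\lambda$ lie off the spectral curve, with $\operatorname{Im}\lambda>\gamma$. Let $u_1,\dots,u_n$ be the roots of $E(u)=\lambda$ outside the unit circle. They are simple for all but finitely many $\lambda$.

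If $\lambda$ is continued to infinity within the upper half plane, all these roots tend to infinity. In case (II) this is because they cannot cross $|u|=e^{-h}$. In particular, $n\le p$.

Expanding the contour in the definition of $G$ gives

$$G(x)=\sum_{j=1}^n\frac{u_j^{\,x-1}}{E'(u_j)}\qquad(x\le p-1). \tag{18}$$

Suppose that $0<n<p$. By (18), $G(0)$ is the logarithmic derivative of $u_1\cdots u_n$ in $\lambda$. This product is not constant, so we may move $\lambda$ slightly to have $G(0)\neq0$.

Take $A=\{1,\dots,n+1\}$, $Y=\{1,\dots,n\}$ and $Y'=Y+1$. By (18), $G_A$ has rank at most $n$. On the other hand $G_Y$ is invertible, being a product of Vandermonde and invertible diagonal matrices. Lemma 4 and translation invariance give

$$\det G_{Y\cup y}=\det G_{Y\cup(y-1)}\qquad(y\ge n+2).$$

All these determinants therefore equal $\det G_A=0$. But as $y\to\infty$ they tend to $G(0)\det G_Y\ne0$. Thus $n$ takes only the values $0$ and $p$.

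If $p\ge2$, it follows that no root crosses the unit circle alone. On an arc of that circle, $E(u)=E(u')$ then has a second solution $u'$ with $|u'|=1$. We exclude this by an argument familiar from the study of self-intersections of trigonometric curves [13].

One branch $u'(u)$ of an algebraic function supplies the second solution at uncountably many points. With $E^*(u)=\sum\bar a_ku^{-k}$, both identities

$$E(u')=E(u),\qquad E^*(u')=E^*(u)$$

therefore hold on the compact Riemann surface of that branch.

They show that if one of $u,u'$ is $0$ or $\infty$, then so is the other. Where both are $0$ or both are $\infty$, we have $(u'/u)^p=1$. The mixed case would require $|a_p|=|a_{-p}|$, which is false in both (I) and (II).

So $u'/u$ has no pole, and is a constant $\zeta\neq1$. Then $\zeta^k=1$ for all $k\in\mathcal K$, which is impossible because $\mathcal K$ generates $\mathbb Z$.

Hence $p=1$ and $H_0$ is a chain. This completes the proof of Theorem 1.

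As an illustration, consider the ladder of [3]. Its bands are $t\cos(\theta-ih)\pm t'/2$, with $t,t',h>0$. The bound (5), Proposition 3 and Lemma 4 hold with the same proofs on $\mathbb Z\times\mathbb Z/2\mathbb Z$, the clusters being placed along the ladder.

Let $\gamma<t\sinh h$. Choose $\lambda$ with $\operatorname{Im}\lambda>\gamma$ inside the ellipse of the band $-$ and outside that of the band $+$. The Green's function is $(g_++g_-)/2$ along a leg and $(g_+-g_-)/2$ between the legs, where $g_\pm$ belong to the two bands. Residues give

$$g_-(0)=g_-(-1)=0,\qquad g_-(1)\,g_+(0)\,g_+(-1)\ne0 .$$

Apply Lemma 4 with $A$ a rung and $y$ a site of the next rung. It gives $g_+(-1)g_-(1)=0$, a contradiction. So $\liminf M_L>M_*$ for the ladder whenever $0<\gamma<t\sinh h$. Its spectrum is not the superposition of two shifted ellipses.

## 7 The One Way Limit

We now prove Theorem 2. Here $y_{\max}=d$, and $U_0(\lambda)=\log|\lambda|$ for $|\lambda|>d$.

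### A directed polymer

Put independent standard Cauchy variables $c_x$ on $\mathbb Z^d$. For real $\alpha,\beta$ and $0<s<1$,

$$\langle\log|\alpha+\beta c|\rangle=\tfrac12\log(\alpha^2+\beta^2),\qquad \langle|c|^s\rangle=\mu_s:=\frac1{\cos(\pi s/2)} . \tag{19}$$

Note that $\log\mu_s=O(s^2)$ as $s\to0$.

Let $Z(x)$ be the sum, over directed paths from $0$ to $x$, of the product of the $c$'s at the sites after the origin. Write $|x|=\sum x_j$ and $Z_n=\sum_{|x|=n}Z(x)$. Put $\alpha_n=\langle\log|Z_n|\rangle$.

Let $F$ be $Z_n$, or $Z(x)$ with $|x|=n$. It is a linear form in the variables of each layer $|y|=j$. Given the other layers, it is thus a standard Cauchy variable times the sum of the moduli of its coefficients.

Reveal the layers in order. Each martingale increment of $\log|F|$ is then a conditional expectation of a variable that is distributed as $\log|c|$ and independent of the past. Jensen's inequality gives

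$$\langle|F|^s\rangle\le\mu_s^{\,n}\,e^{s\langle\log|F|\rangle}. \tag{20}$$

Such comparisons between small moments and the free energy are standard for polymers with positive weights [14].

Let $Z_k^x$ be $Z_k$ with its origin moved to $x$. Averaging over layer $n$ and using concavity of the logarithm,

$$\alpha_{n+k}=\Big\langle\log\sum_{|x|=n}|Z(x)/c_x|\,|Z^x_k|\Big\rangle\ge\alpha_n+\alpha_k .$$

We define $\gamma_c$ by

$$\log\gamma_c=\lim_n\frac{\alpha_n}n=\sup_n\frac{\alpha_n}n .$$

Since $e^{s\alpha_n}\le\langle|Z_n|^s\rangle\le(d\mu_s)^n$,

$$\gamma_c\le(d\mu_s)^{1/s}. \tag{21}$$

Also,

$$\alpha_n-o(n)\le\max_{|x|=n}\langle\log|Z(x)|\rangle\le\alpha_n. \tag{22}$$

The right inequality follows by averaging over the last layer. For the left one, use $e^{s\alpha_n}\le\sum_x\langle|Z(x)|^s\rangle$ and (20), with $s=n^{-1/2}$.

Now $\alpha_1=\log d$. For $d\ge2$ the concavity inequality is strict at $n=k=1$. Hence $\gamma_c>d$.

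For $d=2$, we have $\alpha_2=\langle\log(|c|+|c'|+|c+c'|)\rangle$. The argument is $2(|c|+|c'|)$ or $2\max(|c|,|c'|)$, according as the signs agree or differ. Substituting $|c|=\tan\phi$ gives

$$\langle\log(|c|+|c'|)\rangle=2\log2+\frac8{\pi^2}\int_0^{\pi/2}\!\phi\log\sin\phi\,d\phi=\log2+\frac{7\zeta(3)}{2\pi^2},$$

$$\langle\log\max(|c|,|c'|)\rangle=\frac8{\pi^2}\int_0^{\pi/2}\!\phi\log\tan\phi\,d\phi=\frac{7\zeta(3)}{\pi^2}.$$

Therefore

$$\gamma_c(2)\ge e^{\alpha_2/2}=2^{3/4}\exp\frac{21\zeta(3)}{8\pi^2}=2.315\ldots$$

### Below the threshold

For $\gamma<d$ we have $M_*>0$, and Theorem 1(a) applies. Let $d\le\gamma<\gamma_c$, and suppose that $M_L\to0$ along a sequence. By (5), $U_L\to\log|z\pm i\gamma|$ in $L^1_{\rm loc}(\mathbb C)$. Subharmonicity then gives $\limsup U_L(0)\le\log\gamma$.

On the other hand, the variables $c_x=-\gamma/w_x$ are standard Cauchy, and

$$U_L(0)-\log\gamma=\frac1N\big\langle\log\big|\det\big(1-\gamma^{-1}H_0\operatorname{diag}(c_x)\big)\big|\big\rangle. \tag{23}$$

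By (19), the right side can only decrease when some of the $c_x$ are set to zero.

By (22), there is an $x$, with $|x|=n$, such that $\kappa=\langle\log|Z(x)|\rangle-n\log\gamma>0$. Join corner to corner the $d$ boxes obtained from $[0,x]$ by cyclic permutation of the coordinates. They lead from $0$ to $(n,\dots,n)$. Repeat this $\lfloor L/n\rfloor$ times, and reach $(L,\dots,L)$ with fewer than $nd$ single steps.

This closed necklace stays within a bounded distance of the diagonal of the torus. So there are at least $c_0L^{d-1}$ translates of it, with $c_0>0$, that are disjoint and not joined by any hop. Set $c_y=0$ everywhere else.

Every cycle in a necklace visits all its corners. The determinant is therefore a product of factors $1-\Pi$, one for each necklace, where $\Pi$ is $\gamma^{-dL}$ times the product of the polymer sums of its pieces. Applying (19) to one corner variable,

$$\langle\log|1-\Pi|\rangle\ge\langle\log|\Pi|\rangle\ge\kappa d\lfloor L/n\rfloor-nd\log\gamma .$$

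So (23) has a positive lower limit, a contradiction.

### Above the threshold

Let $\gamma>\gamma_c$ and let $z$ be real. Let $\mathcal M$ be the restriction of $(H_0(z-W)^{-1})^L$ to the layer $\sum x_j\equiv0\pmod L$. The cyclic block structure gives

$$U_L(z)-\log|z+i\gamma|=\frac1N\langle\log|\det(1-\mathcal M)|\rangle\le\frac1{sN}\sum_{x,y}\langle|\mathcal M_{xy}|^s\rangle. \tag{24}$$

Here we bounded the determinant by the product of its absolute row sums, and used $\log(1+t)\le t^s/s$.

Each row of $\mathcal M$ is made up of at most $(L+1)^d$ terms $\gamma^{-L}Z(x)$ with $|x|=L$, built from the weights $\gamma/(z-w_y)$. Within each term these weights are independent. They are Cauchy variables whose center $\alpha$ and width $\beta$ satisfy $\alpha^2+\beta^2\le1$.

For any Cauchy variable, the $s$-th absolute moment is

$$\mu_s\operatorname{Re}(\beta+i\alpha)^s\le\mu_s(\alpha^2+\beta^2)^{s/2}.$$

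Apply this to the linear form in one layer. It shows that replacing that layer by standard Cauchy variables can only increase $\langle|Z(x)|^s\rangle$. We replace all the layers in turn. By (20) and (22), the right side of (24) is at most

$$s^{-1}(L+1)^d\big[\mu_s(\gamma_c/\gamma)^s\big]^L .$$

For small $s$ this tends to zero, uniformly in real $z$.

The left side of (24) is subharmonic and bounded above on the closed upper half plane. The maximum principle and conjugation symmetry now give (6). Hence $M_L\to M_*=0$.

### Large dimension

Define $\beta$ by $e^\beta=(2e/\pi)\,d\log d$. For $s=1-1/\beta$,

$$d\mu_se^{-s\beta}\to1\qquad(d\to\infty). \tag{25}$$

So (21) gives $\log\gamma_c\le\beta+o(1)$. This is Anderson's path counting estimate [15], and it is the value for a polymer on a tree [16]. We match it by the truncated second moment method used for branching random walks.

Let $k=\lfloor\beta^{1/2}\rfloor$ and $b=\beta^{3/4}$. A path of $k$ steps in distinct directions spans a cube with $2^k$ vertices. Let $X_1,\dots,X_k$ be the values of $\log|c|$ along the path. Call the path *good* if:

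1. $X_j\ge b$ for all $j$;
2. $X_1+\dots+X_j\le j\beta$ for all $j$, and $X_1+\dots+X_k\ge k\beta-1$;
3. $|c|\le2^{k+1}$ at every vertex of the cube off the path.

Since $k!\,2^{k+1}e^{-b}\to0$, a good path dominates all the other paths to its endpoint $x$. Thus $|Z(x)|\ge e^{k\beta-2}$ for large $d$.

Let $\mathcal N$ be the number of good paths. There are $d^ke^{o(k)}$ candidates. Condition 3 is independent of the others and has probability at least $1/2$.

The region $X_j\ge b$, $k\beta-1\le\sum X_j\le k\beta$ has volume at least

$$\frac{(k(\beta-b)-1)^{k-1}}{(k-1)!}=(e\beta)^ke^{o(k)}.$$

Some cyclic rotation of each of its points satisfies condition 2, so that condition costs at most a factor $k$. Each $X_j$ has density $1/(\pi\cosh X)$, so the joint density on the region is $(2/\pi)^ke^{-k\beta+o(k)}$. Altogether,

$$\langle\mathcal N\rangle\ge\Big(\frac{2e}\pi\,d\beta e^{-\beta}\Big)^ke^{-o(k)}\ge e^{-o(k)}.$$

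Next, condition on the weights in the cube of one good path. By conditions 1 and 3, a second good path follows the first for some $j$ steps and then stays outside the cube. Its remaining $k-j$ values of $X$ are fresh, and their sum is at least $(k-j)\beta-1$.

By Markov's inequality and (25), the expected number of such paths, summed over $j$, is at most $e^{o(k)}$. Therefore $\langle\mathcal N^2\rangle\le e^{o(k)}\langle\mathcal N\rangle$, and a good path exists with probability $e^{-o(k)}$.

Goodness does not depend on signs. Reversing the sign of $c_x$ at the endpoint shows that $|Z_k|\ge|Z(x)|$ with conditional probability at least $1/2$. For each fixed $s$, (20) now gives

$$\log\gamma_c\ge\frac{\alpha_k}k\ge\beta-\frac{\log\mu_s}s-o(1).$$

Letting $d\to\infty$ and then $s\to0$ completes the proof of Theorem 2.

For the nearest neighbor model with hopping in both directions and $d\ge2$, Theorem 1 disproves (2) at every $\gamma<y_{\max}$. We have not determined the critical disorder of that model.
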